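# Unsupervised Calibration for Arbitrary Learners: Dimension Two Is Critical

Claude

*Autonomous unpublished manuscript*

## Abstract

Split conformal prediction can be calibrated without fresh labels by assigning label weights that make $n$ unlabeled samples resemble the $m$ training samples. The existing guarantees for this approach depend on the regularity of the learned score. This paper asks when the approach is valid for every learning algorithm, including those that memorize their training labels. For Wasserstein weights, noisy labels, bounded densities of bounded support in $\mathbb R^d$, and the usual choice $n=m$, we prove that the worst-case coverage gap vanishes if and only if $d\le 2$. The planar case rests on a new property of optimal Euclidean matchings: the partner of a point cannot be predicted from that point and the whole opposite sample. In every dimension, too many unlabeled samples destroy coverage, which can fall from $1-\alpha$ to $(1-\alpha)/c$ with $c$ classes. We also prove lower bounds for kernel weights and show that a minimum-norm modification restores validity.

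## 1 Introduction

Split conformal prediction turns a classifier into prediction sets with a prescribed coverage probability [2]. Its guarantee holds however the classifier was trained, but it consumes labeled calibration samples, and unlabeled samples alone cannot replace them [3]. Mazuelas [1] showed how to reuse the training labels instead. Each unlabeled instance receives label weights that minimize an integral probability metric (IPM) to the training sample. The resulting coverage gap is small if the learned prediction sets are well approximated by the functions that define the IPM. The estimation terms in that bound decrease with both sample sizes, and the experiments in [1] take $n=m$.

These results do not say whether the method retains the indifference to the learner that makes split conformal prediction useful. The score and the weights are computed from the same labels, so both may reproduce the same label noise. The learner, however, does not see the calibration instances. Their randomness can hide which training labels will be used at a given location. This protection weakens as the calibration sample grows, and we show that its strength depends on the dimension. Our contributions are the following.

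- We prove that Wasserstein weights are valid for all learners exactly when the underlying matching is unpredictable from the training sample (Theorem 1).
- We determine the number of unlabeled samples at which validity is lost. It is of order $m^2$ for $d=1$ and of order $m$ for $d\ge3$. For $d=2$, validity holds whenever $n=O(m)$ and is lost when $n\gg m\log^8m$ (Theorem 2).
- We show that for $n\ge m$ the worst-case gap can stay bounded away from zero with Laplacian kernels, and can be of order at least $1/\sqrt{\log m}$ with Gaussian kernels (Theorem 3).
- We show that the near-minimizer of least norm is valid for all learners and all ratios $n/m$ (Theorem 4).

Classical results do not explain the planar case. Averaging a growing number of nearby labels estimates label probabilities consistently [5], whereas copying one nearby label does not [4]. When $n=m$, Wasserstein weights copy exactly one label.

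The closest mathematical work concerns random matchings. The order of the planar matching cost was found in [6], and its exact asymptotics were obtained in [7] for quadratic cost and in [8] for other exponents, including the Euclidean cost used here. For quadratic cost, the displacement is described by a linearized equation [9, 10], a description that is unavailable for Euclidean cost. Dimension two is also critical for matchings of Poisson processes [11, 12]. To our knowledge, neither the unpredictability of the Euclidean matching nor the dependence of calibration on dimension has been established before.

*Notations:* $[t]=\{1,\dots,t\}$; $\mathbb I\{\cdot\}$ is the indicator; $|\cdot|$ is the Euclidean norm; $\mu(f)=\int f\,d\mu$; and $W_1$ is the Wasserstein distance with Euclidean cost. Unless stated otherwise, limits are taken as $m\to\infty$ with $n=n(m)\to\infty$. Constants $C$ may depend on the data distribution, $\alpha$, and the kernel, but not on $n$, $m$, or the learner.

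## 2 Preliminaries and worst-case coverage gap

Let $(X,Y)$ take values in $\mathcal X\times[c]$, where $\mathcal X$ is the unit ball of $\mathbb R^d$. Write $\mu$ for the law of $X$ and $\eta(x)\in\mathbb R^c$ for the vector of label probabilities at $x$. Labels are *noisy* if $\max_y\eta_y(X)<1$ almost surely. The training samples $(\widetilde X_j,\widetilde Y_j)_{j\in[m]}$ and calibration instances $(X_i)_{i\in[n]}$ are drawn independently. The empirical measures of the training and calibration instances are $\nu_m$ and $\mu_n$.

Given a family of functions $\mathcal F$, the method of [1] chooses probability vectors $w_1,\dots,w_n\in\mathbb R^c$ that minimize
$$\Phi(\mathbf w)=\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i,y}w_i(y)f(X_i,y)-\frac1m\sum_jf(\widetilde X_j,\widetilde Y_j)\Big|.\tag{1}$$
We omit the optional side constraints of [1] until Section 4. For a score $S$, let $\widehat q$ be the $(1-\alpha)(1+1/n)$-quantile of the values $S(X_i,y)$ with masses $w_i(y)/n$, where $\alpha\in(0,1)$ is fixed. The prediction set is $\mathcal C(x)=\{y:S(x,y)\le\widehat q\}$.

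A *learner* is a measurable map from training samples to scores. As with the adaptive score used in [1], a score may use a random seed drawn independently for each calibration or test instance. We only require that $S(X,Y)$ have a continuous distribution given the training samples. Let $\mathrm{Cov}$ be the probability that $Y\in\mathcal C(X)$ given all training and calibration data, including the seeds. The worst-case coverage gap is
$$\Gamma_{n,m}=\sup_{\text{learners}}\mathbb E\,|\mathrm{Cov}-(1-\alpha)|.$$
With supervised calibration, this quantity is $O(n^{-1/2})$.

## 3 Calibration with Wasserstein weights

In this section $\mu$ has a bounded density $p$, and $\mathcal F$ consists of the 1-Lipschitz functions for the metric $|x-x'|+\mathbb I\{y\ne y'\}$.

### 3.1 Label weights and predictability

By Kantorovich duality, $\Phi(\mathbf w)\ge W_1(\mu_n,\nu_m)$, with equality exactly when
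$$w_i(y)=n\sum_j\pi_{ij}\,\mathbb I\{\widetilde Y_j=y\}\tag{2}$$
for an optimal coupling $\pi$ of $\mu_n$ and $\nu_m$. For $d\ge2$ this coupling is almost surely unique (Appendix A). For $d=1$ there can be several, and we always use the monotone one.

Given the instances, draw a pair of indices $(I,J)$ from $\pi$. Define the *predictability* of the matching by
$$\theta_{n,m}=\sup_T\ \mathbb P\{J=T(X_I)\},$$
where $T:\mathcal X\to[m]$ may depend on the training instances in any measurable way. Since $\pi_{ij}\le1/m$, we always have
$$\theta_{n,m}\le n/m.\tag{3}$$

**Theorem 1.** For the weights (2):

(a) If $\theta_{n,m}\to0$, then $\Gamma_{n,m}\to0$.

(b) If labels are noisy and $\Gamma_{n,m}\to0$, then $\theta_{n,m}\to0$.

(c) If $\theta_{n,m}\to1$, there are learners for which $\mathbb P\{Y\in\mathcal C(X)\}\to(1-\alpha)\,\mathbb E|\eta(X)|^2$.

*Proof.* See Appendix B. ∎

No smoothness of $\eta$ or of the score is assumed. The factor $\mathbb E|\eta(X)|^2$ is the limiting accuracy of the nearest neighbor rule [4]. It equals $1/c$ for uniform labels independent of the instances. With ten such classes, a target coverage of $0.9$ becomes $0.09$.

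### 3.2 Performance guarantees

**Theorem 2.** For every bounded density on $\mathcal X$, the following hold.

| Dimension | $\theta_{n,m}\to0$ | $\theta_{n,m}\to1$ |
|---|---|---|
| $d=1$ | if and only if $n=o(m^2)$ | if $n/m^2\to\infty$ |
| $d=2$ | if $n=O(m)$ | if $n/(m\log^8m)\to\infty$ |
| $d\ge3$ | if and only if $n=o(m)$ | if $n/m\to\infty$ |

Consequently, **for noisy labels and $n=m$, we have $\Gamma_{n,m}\to0$ if and only if $d\le2$.**

*Proof.* See Appendices C and D. ∎

For $d\ge3$ and $n=m$, the failure occurs for a simple learner: the rule that predicts the label of the $k$-th nearest training instance, for some bounded $k$. The learners in Theorem 1(c) also use $\mu$, but they do not use $\eta$.

The planar case needs more than the fact that matching edges are long. They are also long on average when $n$ is much larger than $m$, and the matching is then predictable. We prove instead that the *direction* of an edge is unpredictable. All nearly optimal Kantorovich potentials have almost the same gradient, and this gradient gives the edge directions. One such potential is an isotropic function of a white noise that the training sample reveals only in part. Hypercontractivity then prevents its gradient from concentrating near any direction chosen by the learner.

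Several tools in this argument come from earlier work. Samples are also replaced by Gaussian noise in [8]. Lipschitz truncation is used in [7] to prove the lower bound of [6]. Hypercontractivity is a standard route to chaos in random optimization [13].

## 4 Kernel-based weights

Now let $\mathcal F$ be the unit ball of the reproducing kernel Hilbert space (RKHS) of $K_0(x,x')\mathbb I\{y=y'\}$. We consider the Laplacian kernel $K_0=e^{-|x-x'|/\sigma}$ and the Gaussian kernel $K_0=e^{-|x-x'|^2/(2\sigma^2)}$.

**Theorem 3.** Let $X$ be uniform on the unit circle, let $Y$ be an independent fair binary label, and let $\mathbf w$ minimize (1). There is $c_0>0$ such that:

(a) For the Laplacian kernel, $\Gamma_{n,m}\ge c_0$ for all large $m$ and all $n\ge m$.

(b) For the Gaussian kernel, $\Gamma_{n,m}\ge c_0/\sqrt{\log m}$ for all large $m$ and all $n\ge m$.

(c) For the Gaussian kernel and every fixed $m$, some learner has $\mathbb P\{Y\in\mathcal C(X)\}\to(1-\alpha)/2$ as $n\to\infty$.

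Parts (a) and (b) also hold if $\sigma$ is selected in any way from a fixed finite set.

*Proof.* See Appendix E. ∎

These results are consistent with the bounds of [1], whose bias-variance term must be large for the learners constructed here. A side constraint that bounds the weighted loss from above need not help. In Theorems 1(c) and 3(c), the weighted 0–1 loss of the classifier tends to zero, so any fixed positive bound on it is inactive with probability tending to one.

The failures can be removed by not minimizing (1) exactly. The next result applies the minimum-variance principle of stable balancing weights [14]. Let $w_i^*(y)=\mathbb I\{y=Y_i\}$ be the weights given by the unobserved calibration labels.

**Theorem 4.** Let $\mu$ be any distribution on $\mathcal X$. Suppose the scalar multiples of functions in $\mathcal F$ are dense in $L^1(\mu;\mathbb R^c)$. Let $\tau\to0$ satisfy $\mathbb E\Phi(\mathbf w^*)=o(\tau)$. If $\mathbf w$ has least Euclidean norm among the label weights with $\Phi(\mathbf w)\le\min\Phi+\tau$, then $\Gamma_{n,m}\to0$.

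*Proof.* See Appendix F. ∎

This covers the Lipschitz family and both kernels. For the kernels, any $\tau\to0$ with $\tau\gg\sqrt{1/n+1/m}$ is admissible. Theorem 1 of [1] continues to apply, with its optimization term increased by $\tau$.

## 5 Conclusion

The randomness of the unlabeled sample protects unsupervised calibration against learners that memorize. For Wasserstein weights with equal sample sizes, this protection suffices exactly in dimensions one and two. In higher dimensions the unlabeled sample must be much smaller than the training sample, unless the weights are regularized.

**Limitations:** The positive results are asymptotic for a fixed data distribution. In the plane, the threshold for $n$ is located only up to a polylogarithmic factor. For the Gaussian kernel with $n=m$, we prove that the worst-case gap cannot decrease polynomially, but we do not decide whether it tends to zero.

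# Appendices

## A Auxiliary lemmas

We use the standard bound $\mathbb EW_1(\mu_k,\mu)\le\delta_k$, where $\delta_k$ equals $Ck^{-1/2}$ for $d=1$, $C\sqrt{\log k/k}$ for $d=2$, and $Ck^{-1/d}$ for $d\ge3$ (see [15]).

**Lemma 1.** Let $h$ be a possibly randomized classifier obtained from the training samples. Let $S(x,y)=\mathbb I\{y\ne h(x)\}+U$, with $U$ an independent uniform seed on $[0,1]$. Let $a$ be the accuracy of $h$ given the training samples, and let $\widehat a$ be $n^{-1}\sum_iw_i(h(X_i))$ averaged over the randomization of $h$. If the weights do not depend on the seeds, then for large $n$
$$|\mathrm{Cov}-(1-\alpha)|\ge\min(\alpha,1-\alpha)\,|\widehat a-a|-2e,$$
for a random variable $e\ge0$ with $\mathbb Ee\le3/\sqrt n$. If $\widehat a\to1$ in probability, then $\mathrm{Cov}-(1-\alpha)a\to0$ in probability.

*Proof.* The distribution function of the score is
$$F_a(q)=(q-1)_++a\min(q,2-q),\qquad q\in[0,2],$$
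and $\mathrm{Cov}=F_a(\widehat q)$. Given the samples, the weighted empirical distribution function at $q$ is an average of $n$ independent $[0,1]$-valued variables, and its mean is $F_{\widehat a}(q)$.

Put $\kappa=(1-\alpha)(1+1/n)$. Hoeffding's inequality at the points where $F_{\widehat a}=\kappa\pm t$ gives $\mathbb P\{|F_{\widehat a}(\widehat q)-\kappa|>t\}\le2\exp(-2nt^2)$. Hence $e=|F_{\widehat a}(\widehat q)-(1-\alpha)|$ has mean at most $3/\sqrt n$. The first claim follows from
$$\min(\widehat q,2-\widehat q)\ge\min\big(F_{\widehat a}(\widehat q),1-F_{\widehat a}(\widehat q)\big)\ge\min(\alpha,1-\alpha)-e.$$
If $\widehat a\to1$, then $\widehat q\to1-\alpha$, which gives the second claim. ∎

**Lemma 2.** Suppose that the weights do not depend on the seeds and that
$$\sup_\chi\ \mathbb E\Big|\frac1n\sum_{i,y}\big(w_i(y)-\eta_y(X_i)\big)\chi(X_i,y)\Big|\to0,\tag{4}$$
where $\chi:\mathcal X\times[c]\to[0,1]$ may depend on the training samples. Then $\Gamma_{n,m}\to0$.

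*Proof.* Fix a small $\varepsilon>0$. Given the training samples, choose $q_\pm$ at which the distribution function of the score equals $1-\alpha\pm\varepsilon$. Let $\chi_\pm(x,y)$ be the probability over the seed that $S(x,y)\le q_\pm$.

The weighted empirical distribution function at $q_\pm$ is within $n^{-1/2}$ in mean of $n^{-1}\sum_{i,y}w_i(y)\chi_\pm(X_i,y)$. Also, $n^{-1}\sum_{i,y}\eta_y(X_i)\chi_\pm(X_i,y)$ is within $n^{-1/2}$ in mean of $1-\alpha\pm\varepsilon$. By (4), $q_-<\widehat q\le q_+$ with probability tending to one, uniformly over learners. ∎

**Lemma 3.** Let $d\ge2$, $z\ne z'$, $t\in\mathbb R$, and $R,\varepsilon>0$. The set of $x$ such that
$$|x-z|\le R,\qquad|x-z'|\le R,\qquad\big||x-z|-|x-z'|-t\big|\le\varepsilon$$
has volume at most $CR^d\sqrt{\varepsilon/|z-z'|}$.

*Proof.* Put $b=|z-z'|$. In polar coordinates about $z$, we have $|x-z'|^2=r^2+b^2-2rb\cos\phi$. For fixed $r$, the conditions confine $\cos\phi$ to an interval of length $2\varepsilon R/(rb)$. A coordinate of a uniform unit vector falls in an interval of length $l$ with probability at most $C\sqrt l$. Integrate against $r^{d-1}dr$ on $[0,R]$. ∎

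In particular, the level sets of $|x-z|-|x-z'|$ are null. Two distinct optimal couplings would produce an alternating cycle of zero total signed length. This has probability zero, so $\pi$ is almost surely unique for $d\ge2$ (compare [11, Proposition 9]).

## B Proof of Theorem 1

Both $X_I$ and $\widetilde X_J$ have law $\mu$, and $\mathbb E|X_I-\widetilde X_J|\le\delta_n+\delta_m$. Approximating $\eta$ in $L^1(\mu)$ by Lipschitz functions gives
$$\beta:=\mathbb E\|\eta(X_I)-\eta(\widetilde X_J)\|_1\to0.$$

**Part (a).** Fix a class $y$ and put $\xi_j=\mathbb I\{\widetilde Y_j=y\}-\eta_y(\widetilde X_j)$. By (2), Lemma 2, and $\beta\to0$, it suffices to show that
$$Z=\sum_{i,j}\pi_{ij}\,\xi_j\,\chi(X_i,y)$$
tends to zero in mean, uniformly in $\chi$.

Given the samples, draw $J_1,\dots,J_n$ independently with $\mathbb P\{J_i=j\}=n\pi_{ij}$. Let $\widetilde{\mathbf X}$ denote the training instances, and put
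$$p_{jk}=\mathbb P\{J_1=j,J_2=k\mid X_1,X_2,\widetilde{\mathbf X}\}.$$
The coupling does not use the labels and is symmetric in the calibration instances. Jensen's inequality therefore gives
$$\mathbb EZ^2\le\mathbb E\Big(\frac1n\sum_i\xi_{J_i}\chi(X_i,y)\Big)^2\le\frac1n+\mathbb E\Big|\sum_{j,k}p_{jk}\xi_j\xi_k\Big|.$$
The right side does not involve $\chi$.

Since the columns of $\pi$ sum to $1/m$, the diagonal terms contribute at most $\mathbb P\{J_1=J_2\}\le2/m$. Given the instances, the $\xi_j$ are independent and centered, with variance at most $1/4$. Thus the off-diagonal sum has conditional second moment at most $\sum_{j,k}p_{jk}^2\le\max_j\sum_kp_{jk}$. It follows that
$$\mathbb EZ^2\le\frac1n+\frac2m+\sqrt{\theta'},\qquad\theta'=\mathbb E\max_j\mathbb P\{J_1=j\mid X_1,X_2,\widetilde{\mathbf X}\}.$$

Without the conditioning on $X_2$, the last expression equals $\theta_{n,m}$. The variables $X_2,\dots,X_n$ are independent and play symmetric roles, and $J_1$ has entropy at most $\log m$. Hence the mutual information of $J_1$ and $X_2$ given $(X_1,\widetilde{\mathbf X})$ is at most $\log m/(n-1)$. Pinsker's inequality yields
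$$\theta'\le\theta_{n,m}+\sqrt{\log m/(n-1)}.$$
We use this bound when $n>\sqrt m$, and $\theta'\le n/m$ otherwise. In both cases $\theta'\to0$.

**Part (b).** Let $T$ attain $\theta_{n,m}$, and apply Lemma 1 with $h(x)=\widetilde Y_{T(x)}$. Write $T$ for $T(X_I)$. Averaging over the training labels gives
$$\mathbb Ea=\mathbb E\,\eta(X_I)\cdot\eta(\widetilde X_T),$$
$$\mathbb E\widehat a=\mathbb E\,\eta(\widetilde X_J)\cdot\eta(\widetilde X_T)+\mathbb E\,\mathbb I\{J=T\}\big(1-|\eta(\widetilde X_J)|^2\big).$$
Therefore, for every $t>0$,
$$\mathbb E(\widehat a-a)\ge t\big(\theta_{n,m}-\mu\{1-|\eta|^2<t\}\big)-\beta.$$
If $\Gamma_{n,m}\to0$, the left side tends to zero by Lemma 1. For noisy labels, letting $t\downarrow0$ then gives $\theta_{n,m}\to0$.

**Part (c).** For the same $h$, we have $\mathbb E\widehat a\ge\theta_{n,m}\to1$ and $\big|\mathbb Ea-\mathbb E|\eta(X)|^2\big|\le1-\theta_{n,m}+\beta\to0$. Apply the last claim of Lemma 1. ∎

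## C Proof of Theorem 2, except for planar unpredictability

**Dimension one.** The monotone coupling depends only on ranks, so we may take $\mu$ uniform on $[0,1]$. Given $X_I=x$, the rank of $\widetilde X_J$ is $\lceil mR\rceil$, where $R=(B+U)/n$. Here $B\sim\mathrm{Bin}(n-1,x)$ and $U\sim\mathrm{Unif}[0,1]$ are independent of each other and of the training instances.

The density of $R$ is at most $C\sqrt{n/(x(1-x))}$. Integrating in $x$ gives $\theta_{n,m}\le C\sqrt n/m$.

Also, $\mathbb E(R-x)^2\le1/n$. With probability at least $3/4$, the rank therefore lies in a set of at most $4m/\sqrt n+2$ values determined by $x$. Hence $\theta_{n,m}\to0$ forces $n=o(m^2)$.

Finally, predicting the rank $\lceil mx\rceil$ fails with probability at most $2\varepsilon+m^2/(n\varepsilon^2)$ for every $\varepsilon>0$. Thus $\theta_{n,m}\to1$ if $n/m^2\to\infty$.

**The threshold for $d\ge3$.** If $n=o(m)$, use (3). Otherwise, pass to a subsequence with $n/m$ bounded below. Then $R=4(\delta_n+\delta_m)\le Cm^{-1/d}$, and $|X_I-\widetilde X_J|\le R$ with probability at least $3/4$.

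The expected number of training instances within distance $R$ of $X_I$ is bounded. For some constant $K$, that number is at most $K$ with probability at least $3/4$. Hence, for some $k\le K$, the point $\widetilde X_J$ is the $k$-th nearest training instance to $X_I$ with probability at least $1/(2K)$.

**Predictability for $d\ge2$.** Let $n\ge m$. Choose a 1-Lipschitz $\varphi$, depending only on the training instances, with $\mu(\varphi)-\nu_m(\varphi)=W_1(\mu,\nu_m)$. Put
$$\Delta(x,j)=|x-\widetilde X_j|-\varphi(x)+\varphi(\widetilde X_j)\ge0.$$
By duality and Lemma 3, for $\mu$-almost every $x$ there is exactly one index $T(x)$ with $\Delta(x,T(x))=0$. This defines an optimal transport from $\mu$ to $\nu_m$, so $\mathbb E|X_I-\widetilde X_{T(X_I)}|\le\delta_m$. Since $\varphi$ is independent of the calibration instances,
$$\mathbb E\Delta(X_I,J)=\mathbb EW_1(\mu_n,\nu_m)-\mathbb EW_1(\mu,\nu_m)\le\delta_n.$$

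For $A>1$, let $R=A\delta_m$ and $\varepsilon=A\delta_n$. Outside an event of probability $4/A$, both $\widetilde X_J$ and $\widetilde X_{T(X_I)}$ are within distance $R$ of $X_I$, and $\Delta(X_I,J)\le\varepsilon$. If also $J\ne T(X_I)$, then $X_I$ belongs to the set of Lemma 3 for some pair $\widetilde X_j,\widetilde X_k$ at distance at most $2R$, with $t=\varphi(\widetilde X_k)-\varphi(\widetilde X_j)$.

The density is bounded, so
$$\mathbb E\big[|\widetilde X_1-\widetilde X_2|^{-1/2}\,\mathbb I\{|\widetilde X_1-\widetilde X_2|\le2R\}\big]\le CR^{d-1/2}.$$
Summing over pairs gives
$$1-\theta_{n,m}\le\frac4A+CA^{2d}\,(m\delta_m^d)^2\sqrt{\delta_n/\delta_m}.$$
The last term vanishes if $d\ge3$ and $n/m\to\infty$, or if $d=2$ and $n/(m\log^8m)\to\infty$. Let $A\to\infty$. ∎

## D Proof of Theorem 2: unpredictability in the plane

By (3) and passage to subsequences, we may assume that $n/m\to\lambda\in(0,\infty)$.

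Put $\omega=\sqrt p$, extended by zero outside $\mathcal X$. Unmarked integrals and norms refer to Lebesgue measure. Let $\mathrm{Lip}$ be the set of 1-Lipschitz functions on $\mathbb R^2$, and let $\mathrm{Lip}_0$ consist of those vanishing outside $\Omega=[-3,3]^2$. On $\mathcal X$, every function in $\mathrm{Lip}$ agrees up to a constant with one in $\mathrm{Lip}_0$.

Let $N(z)=z/(2\pi|z|^2)$ and $N_{r,r'}(z)=N(z)\mathbb I\{r<|z|\le r'\}$. Then
$$\|N_{r,r'}\|_1=r'-r,\qquad\|N_{r,r'}\|_2^2=\frac{\log(r'/r)}{2\pi}.$$
For $0<r<1$ and $|z|\le1$, we also have
$$\|N_{r,1}(\cdot-z)-N_{r,1}\|_2^2\le C\log(2+|z|/r).\tag{5}$$
To see this, bound the two terms separately on $|x|\le2(r+|z|)$. Elsewhere use $|N(x-z)-N(x)|\le C|z|/|x|^2$. The outer cutoff adds a constant.

Set $r_0=m^{-1/2}\log^2m$ and $H=\log(1/r_0)/(2\pi)$. For a white noise $W$ on $\mathbb R^2$, define
$$V=H^{-1/2}N_{r_0,1}*W,\qquad\Lambda(f)=\int\omega\,\nabla f\cdot V,\qquad\Lambda^*=\max_{f\in\mathrm{Lip}}\Lambda(f).$$
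We have $\mathbb E|V(x)|^2=1$, and hence $\mathbb E\Lambda^*\le\|\omega\|_1$. Maxima below are attained by compactness, and ties are resolved by least $L^2$ norm. A sequence of random functions $f\in\mathrm{Lip}$ is *nearly optimal* if $\mathbb E[\Lambda^*-\Lambda(f)]\to0$.

### D.1 Gaussian replacement

**Lemma 4.** Let $s^2=(1/n+1/m)H$ and $\rho^2=n/(n+m)$. There are white noises $W'$ and $\widetilde W$ such that the pair (calibration instances, $W'$) is independent of the pair (training instances, $\widetilde W$), and $W=\rho\widetilde W+\sqrt{1-\rho^2}\,W'$ satisfies
$$\mathbb E\sup_{f\in\mathrm{Lip}}\big|s^{-1}(\mu_n-\nu_m)(f)-\Lambda(f)\big|\to0.$$

*Proof.* We may restrict to $f\in\mathrm{Lip}_0$. Since $\operatorname{div}N$ is the Dirac mass at the origin,
$$(\mu_n-\mu)(f)=-\int_\Omega\nabla f\cdot\big(N*(\mu_n-\mu)\big).$$
The part of $N$ with $|z|\le m^{-1/2}$ contributes at most $2m^{-1/2}$. The parts with $m^{-1/2}<|z|\le r_0$ and $1<|z|\le6$ give fields of mean squared $L^2$ norm $O(\log\log m/n)$. Larger $|z|$ do not contribute. These errors are $o(s)$, so we may replace $N$ by $N_{r_0,1}$.

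Let $\Pi$ project $L^2(\Omega;\mathbb R^2)$ onto the fields that are constant on the squares of a grid with mesh comparable to $r_0$. Its range has dimension $O(r_0^{-2})$. By (5), $\|(1-\Pi)N_{r_0,1}(\cdot-x)\|_2\le C$ for every $x\in\mathcal X$.

Zhai's theorem [16, Theorem 1.1] concerns $n$ i.i.d. centered vectors in $\mathbb R^k$ of norm at most $b$. It states that their sum divided by $\sqrt n$ can be coupled to a Gaussian vector of the same covariance, with root mean square error at most $5b\sqrt k(1+\log n)/\sqrt n$.

Apply it to the centered vectors $\Pi N_{r_0,1}(\cdot-X_i)$, with $b=2\sqrt H$. The error is $O(\sqrt H/\log m)$. On an enlarged probability space, the Gaussian vector can be written as
$$-\Pi\big[N_{r_0,1}*(\omega W')-W'(\omega)\,N_{r_0,1}*p\big].$$
Removing $\Pi$ from the empirical and Gaussian fields costs $O(1)$ in root mean square. So does removing the centering term, because $\|N_{r_0,1}*p\|_2\le\|p\|_2$. Finally, continuity of translations in $L^2$ gives
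$$\mathbb E\big\|N_{r_0,1}*(\omega W')-\omega\,(N_{r_0,1}*W')\big\|_2^2=\int|N_{r_0,1}(z)|^2\,\|\omega(\cdot-z)-\omega\|_2^2\,dz=o(H).$$
Thus
$$\mathbb E\sup_f\Big|\sqrt n\,(\mu_n-\mu)(f)-\int\omega\,\nabla f\cdot(N_{r_0,1}*W')\Big|=o(\sqrt H).$$
Repeat the construction independently for $-\sqrt m(\nu_m-\mu)$ to obtain $\widetilde W$, and combine the two estimates. ∎

### D.2 Nearly optimal potentials have the same gradient

**Lemma 5.** If $f$ is nearly optimal, then $\mathbb E\int\omega(1-|\nabla f|)\to0$. If $f$ and $g$ are both nearly optimal, then $\mathbb E\int|\nabla f-\nabla g|^2d\mu\to0$.

*Proof.* We may take $f\in\mathrm{Lip}_0$. For fixed $u\in(0,1/2]$, put
$$r_u=r_0^{1-u},\qquad V_u=H^{-1/2}N_{r_0,r_u}*W,$$
so that $\mathbb E|V_u(x)|^2=u$. Let $Q_u$ be convolution with the Gaussian density of standard deviation $r_u$ in each coordinate.

*Step 1: small functions see only small scales.* Suppose a random function $\varphi$ satisfies $|\nabla\varphi|\le C$ and $|\varphi|\le Cr_u$. We claim that
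$$\mathbb E\Big|\Lambda(\varphi)-\int\omega\,\nabla\varphi\cdot V_u\Big|\to0.\tag{6}$$
Let $Z=\omega(V-V_u)$, and let $G$ denote averaging over discs of radius $Hr_u$. The divergence theorem gives $|G\nabla\varphi|\le C/H$. Hence
$$\Big|\int\nabla\varphi\cdot Z\Big|\le\frac CH\|Z\|_1+C\|Z-GZ\|_1.$$
Here $\mathbb E\|Z\|_1\le C$, and (5) gives
$$\mathbb E\|Z-GZ\|_1\le\sup_{|z|\le Hr_u}\|\omega(\cdot-z)-\omega\|_1+C\sqrt{\log(2+H)/H}\to0.$$
This proves (6).

*Step 2: the loss from smoothing.* Put $e(u)=\mathbb E\|\nabla Q_uf\|_2^2\in[0,36]$. For $v<u$, the Fourier multiplier of $Q_v$ dominates that of $Q_u$, and both are nonnegative. Therefore $\mathbb E\|\nabla(Q_vf-Q_uf)\|_2^2\le e(v)-e(u)$.

Apply (6) to $Q_vf-Q_uf$ at scale $u$, and to $f-Q_vf$ at scale $v$. Cauchy–Schwarz gives
$$\mathbb E\Lambda(f-Q_uf)\le\sqrt{u\,(e(v)-e(u))}+C\sqrt v+o(1).\tag{7}$$

*Step 3: the gain from unused slope.* Let $b=Q_u(1-|\nabla f|)$. Then
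$$0\le b\le1,\qquad|\nabla Q_uf|\le1-b,\qquad|\nabla b|\le C/r_u.$$
Write $r=r_{u/2}$, and define
$$\zeta=(uH)^{-1/2}\,L*W,\qquad L(z)=\frac1{2\pi}\log\frac{\min(\max(|z|,r_0),r)}r.$$
Then $V_{u/2}=\sqrt u\,\nabla\zeta$ and $\mathbb E\zeta(x)^2\le Cr^2/(uH)$. The variable $|\nabla\zeta(x)|^2$ is exponential with mean $1/2$.

Let $M$ be the Hardy–Littlewood maximal function of $|\nabla\zeta|\,\mathbb I\{|x|\le5\}$. The maximal inequality gives $\mathbb E\|M\|_4^4\le C$. The pointwise Sobolev inequality (see [17]) gives
$$|\zeta(x)-\zeta(x')|\le C_1|x-x'|\,(M(x)+M(x'))$$
for $x,x'\in\mathcal X$ outside a null set.

For an integer $A\ge2$, let $\mathcal E$ be the subset of $\mathcal X$ where $M>A/(2C_1)$ or $|\zeta|>r$. Its expected area is at most $CA^{-4}+o(1)$. By Lipschitz extension and clipping, there is $\psi\in\mathrm{Lip}$ with $|\psi|\le r$ that equals $\zeta/A$ almost everywhere on $\mathcal X\setminus\mathcal E$. The two gradients also agree almost everywhere on that set.

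The function $Q_uf+b\psi$ has Lipschitz constant at most $1+Cr/r_u=1+o(1)$. Since $f$ is nearly optimal,
$$\mathbb E\Lambda(b\psi)\le\mathbb E\Lambda(f-Q_uf)+o(1).\tag{8}$$
On the other hand, (6) at scale $u/2$ and $\|\psi\nabla b\|_\infty\to0$ give
$$\begin{aligned}u^{-1/2}\,\mathbb E\Lambda(b\psi)&=\mathbb E\int\omega b\,\nabla\psi\cdot\nabla\zeta+o(1)\\&\ge\frac1A\,\mathbb E\int\omega b|\nabla\zeta|^2-\mathbb E\int_{\mathcal E}\omega\big(|\nabla\zeta|+|\nabla\zeta|^2\big)-o(1)\\&\ge A^{-3/2}\,\mathbb E\int\omega b-CA^{-2}-o(1).\end{aligned}\tag{9}$$
The last line uses Cauchy–Schwarz on $\mathcal E$ and the inequality $b|\nabla\zeta|^2\ge A^{-1/2}\big(b-\mathbb I\{|\nabla\zeta|^2<A^{-1/2}\}\big)$. The constants in (7) and (9) do not depend on $A$, $u$, or $v$.

*Step 4: choice of scale.* Let $u_j=A^{-4j}/2$ for $0\le j\le A^4$. For each $m$, some $j<A^4$ satisfies $e(u_{j+1})-e(u_j)\le36A^{-4}$. Take $u=u_j$ and $v=u_{j+1}$ in (7)–(9). The errors are uniform over the finitely many $j$, so
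$$\mathbb E\int\omega b\le CA^{-1/2}+o(1).$$
Now $\int\omega b=\int(Q_u\omega)(1-|\nabla f|)$ and $\|Q_u\omega-\omega\|_1\to0$. Letting $m\to\infty$ and then $A\to\infty$ proves the first claim.

For the second claim, apply the first to the nearly optimal function $(f+g)/2$. Then use $p\le C\omega$ and
$$|\nabla f-\nabla g|^2\le4-|\nabla f+\nabla g|^2\le8\big(1-|\nabla(f+g)/2|\big).\qquad∎$$

### D.3 An isotropic nearly optimal potential

**Lemma 6.** Let $t_m=m^{-1/2}\log^{1/4}m$. There is a nearly optimal $g$, depending only on $W$ and independent auxiliary randomness, with two properties: $\nabla g$ is $C/t_m$-Lipschitz, and the law of $\nabla g(x)$ is rotation invariant for every $x$.

*Proof.* We first show that uniformly small functions can be nearly optimal. Fix $\varepsilon>0$. For deterministic $\varphi\in\mathrm{Lip}_0$, put
$$D(\varphi)=\max\{\Lambda(f):f\in\mathrm{Lip}_0,\ \|f-\varphi\|_\infty\le\varepsilon\}.$$
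Young's inequality gives $\operatorname{Var}\Lambda(f)\le\|N_{r_0,1}\|_1^2\|\omega\|_2^2/H\le1/H$ for each fixed $f$. By the Gaussian Poincaré inequality, $\operatorname{Var}D(\varphi)\le1/H$ as well. Using a finite $\varepsilon$-net of $\mathrm{Lip}_0$, we obtain
$$\mathbb E\Lambda^*\le\sup_\varphi\mathbb ED(\varphi)+o(1).$$
The symmetry $W\mapsto-W$ gives $\mathbb ED(-\varphi)=\mathbb ED(\varphi)$. Averaging two maximizers gives $D(0)\ge(D(\varphi)+D(-\varphi))/2$. Therefore
$$\mathbb ED(0)\ge\mathbb E\Lambda^*-o(1).\tag{10}$$

Next, take a square grid of mesh $\delta\in(0,1)$, uniformly shifted and rotated, independently of everything else. For each cell, maximize $\int\nabla\varphi\cdot V$ over the functions $\varphi\in\mathrm{Lip}$ that vanish outside the cell. Let $g_0\in\mathrm{Lip}$ be the sum of these maximizers. Its law is invariant under translations and rotations.

Let $f$ attain $D(0)$ with $\varepsilon=\delta^2$. Obtain $f_1\in\mathrm{Lip}$ by clipping $f(x)$ at plus or minus the distance from $x$ to the grid lines. The two functions differ only within distance $\delta^2$ of those lines, so $\mathbb E|\Lambda(f)-\Lambda(f_1)|\le C\delta$.

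Let $\omega_\delta\ge0$ be the cellwise average of $\omega$. Since $f_1$ vanishes on the grid lines, cellwise optimality gives $\int\omega_\delta\nabla f_1\cdot V\le\int\omega_\delta\nabla g_0\cdot V$. Together with (10), this yields
$$\limsup_m\mathbb E[\Lambda^*-\Lambda(g_0)]\le C\delta+2\,\mathbb E\|\omega-\omega_\delta\|_1.$$
The right side vanishes as $\delta\to0$. Hence $g_0$ is nearly optimal if $\delta=\delta(m)\to0$ slowly enough.

Finally, let $g$ be the convolution of $g_0$ with the Gaussian density of standard deviation $t_m$. It has the two stated properties. Since $\|g-g_0\|_\infty\le Ct_m=o(s)$, Lemma 4 shows that $g$ is nearly optimal. ∎

### D.4 Conclusion of the proof

Draw $(I,J)$ from $\pi$ conditionally on all the objects constructed above. Let $v$ be the unit vector pointing from $\widetilde X_J$ to $X_I$, and let $g$ be as in Lemma 6.

*Step 1: $\nabla g(X_I)-v\to0$ in probability.* Let $f\in\mathrm{Lip}_0$ maximize $(\mu_n-\nu_m)(f)$. It is nearly optimal by Lemma 4, so Lemma 5 applies to $f$ and $g$.

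Fix $\varepsilon>0$ and put $r=\varepsilon m^{-1/2}$. With probability at least $1-C\varepsilon^2$, no training instance is within distance $r$ of $X_I$. By duality, $f$ has slope one along the segment from $\widetilde X_J$ to $X_I$. On that event, therefore,
$$f(X_I)-f(X_I-rv)=r.\tag{11}$$

Let $\widehat p$ be the convolution of $\mu_n$ with the uniform density on the disc of radius $r$. Morrey's inequality on the disc centered at $X_I$ gives
$$\mathbb E\Big|\frac{(f-g)(X_I)-(f-g)(X_I-rv)}r\Big|^4\le C\,\mathbb E\int|\nabla f-\nabla g|^4\,\widehat p.\tag{12}$$
We have $\|\mathbb E\widehat p-p\|_1\to0$ and $\mathbb E\|\widehat p\|_2^2\le\|p\|_2^2+(\pi nr^2)^{-1}=O(1)$. For $t>0$, the region $\{p\le t\}$ contributes at most $Ct+o(1)$ to (12). The contribution of $\{p>t\}$ tends to zero by Cauchy–Schwarz and Lemma 5. Thus (12) tends to zero.

Since $r/t_m\to0$, we also have $g(X_I)-g(X_I-rv)=r\nabla g(X_I)\cdot v+o(r)$. Combining this with (11), and letting $\varepsilon\downarrow0$, gives $\nabla g(X_I)\cdot v\to1$ in probability. The claim follows because $|\nabla g|\le1$.

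*Step 2: replacing $X_I$ by an independent point.* Let $T$ attain $\theta_{n,m}$, and let $v_T(x)$ be the unit vector pointing from $\widetilde X_{T(x)}$ to $x$. For small $\varepsilon>0$, put
$$\mathcal A_\varepsilon=\{x\in\mathcal X:|\nabla g(x)-v_T(x)|\le\varepsilon\}.$$
Step 1 gives $\theta_{n,m}\le\mathbb E\mu_n(\mathcal A_\varepsilon)+o(1)$.

Partition $\mathcal X$ by squares of side $m^{-1/2}\log^{1/8}m$. The oscillation of $\nabla g$ on each square is $O(\log^{-1/8}m)$. Divide the unit circle into $O(1/\varepsilon)$ arcs of length at most $\varepsilon$, and refine the partition according to the arc containing $v_T(x)$.

The refined partition depends only on the training instances and has $o(n)$ pieces. Hence the sum of $|\mu_n(P)-\mu(P)|$ over its pieces $P$ tends to zero in mean. For large $m$, every piece that meets $\mathcal A_\varepsilon$ lies inside $\mathcal A_{3\varepsilon}$. It follows that
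$$\theta_{n,m}\le\int\mathbb P\{|\nabla g(x)-v_T(x)|\le3\varepsilon\}\,d\mu(x)+o(1).\tag{13}$$

*Step 3: hypercontractivity.* Fix $x$. Divide $\mathbb R^2\setminus\{0\}$ into $k=\lfloor1/(2\varepsilon)\rfloor$ equal sectors. Let $F_l(W)\in[0,1]$ be the conditional probability given $W$ that $\nabla g(x)$ lies in sector $l$. Isotropy gives $\mathbb EF_l\le1/k$.

Nelson's inequality [18] states that $\|\mathbb E[F(W)\mid\widetilde W]\|_2\le\|F(W)\|_{1+\rho^2}$ for white noises with correlation $\rho$. Therefore
$$\mathbb E\max_l\mathbb E[F_l(W)\mid\widetilde W]\le\big(k\cdot k^{-2/(1+\rho^2)}\big)^{1/2}=k^{-m/(4n+2m)}.$$

Condition on $\widetilde W$ and the training instances. The conditional probability of sector $l$ is still $\mathbb E[F_l(W)\mid\widetilde W]$. The vector $v_T(x)$ is now fixed, and the disc of radius $3\varepsilon$ about it meets at most two sectors. By (13),
$$\limsup_m\theta_{n,m}\le2k^{-1/(4\lambda+2)}.$$
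Let $\varepsilon\downarrow0$. ∎

## E Proof of Theorem 3

Identify the circle with $\mathbb R/\mathbb Z$ and the labels with $\pm1$. Put $u_i=w_i(1)-w_i(-1)\in[-1,1]$ and
$$\widetilde\xi=\frac1m\sum_j\widetilde Y_j\delta_{\widetilde X_j},\qquad\xi=\widetilde\xi-\frac1n\sum_iu_i\delta_{X_i},$$
where $\delta_x$ is the point mass at $x$. Minimizing (1) is equivalent to minimizing
$$\|\xi\|_K^2=\sum_{l\in\mathbb Z}\lambda_l\,|\widehat\xi(l)|^2,$$
where the $\lambda_l=\lambda_{-l}$ are the Fourier coefficients of $K_0$.

For the Gaussian kernel, $\lambda_l=e^{-b}I_l(b)$, where $b=\sigma^{-2}$ and $I_l$ is the modified Bessel function. Its power series gives $0<\lambda_{l+1}\le b\lambda_l/(2l+2)$ for $l\ge0$. The Laplacian kernel is a mixture of Gaussian kernels, so its coefficients are positive. Integrating $e^{-2\sin(\pi t)/\sigma}$ by parts on $[0,1]$ then shows that $\lambda_l\asymp(1+l^2)^{-1}$.

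**The learner.** For $1\le L\le m$, let $G_L$ be the Fejér kernel of degree $L-1$. It satisfies $0\le G_L\le L$, $\int G_L=1$, and $\int G_L^2\ge2L/3$. Put
$$g=G_L*\operatorname{sign}(G_L*\widetilde\xi),$$
and let $h(x)=1$ with probability $(1+g(x))/2$. In Lemma 1, we have $a=1/2$ and $2(\widehat a-a)=\widetilde\xi(g)-\xi(g)$.

At each point, $G_L*\widetilde\xi$ has second moment at least $2L/(3m)$ and fourth moment at most $4L^2/m^2$. Hölder's inequality and Cauchy–Schwarz give
$$\mathbb E\widetilde\xi(g)=\mathbb E\|G_L*\widetilde\xi\|_1\ge\frac14\sqrt{\frac Lm},\qquad|\xi(g)|\le\frac{\|\xi\|_K}{\min_{|l|<L}\sqrt{\lambda_l}}.\tag{14}$$
It remains to bound the minimum of $\|\xi\|_K$ by exhibiting feasible weights.

**Part (a).** Put $R(t)=\xi([0,t])$. Integration by parts gives $\|\xi\|_K^2\le C(R(1)^2+\|R\|_2^2)$. Sweep from $0$ to $1$, and set $u_i$ equal to $nR(X_i-)$ clipped to $[-1,1]$. Considering the start of the current excursion of $R$ from zero shows that
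$$|R(t)|\le\sup_{0\le t'\le t}\big(|\widetilde\xi([t',t])|-\mu_n([t',t])\big)_+.$$

For integers $1\le k\le mt+1$, let $M_k$ be the maximum of $m|\widetilde\xi([t',t])|$ over $t-t'\le k/m$, and let $B_k=m\mu_n([t-(k-1)/m,t])$. Doob's and Khintchine's inequalities give $\mathbb EM_k^8\le Ck^4$. Since $n\ge m$, Chernoff's bound gives $\mathbb P\{B_k<(k-1)/2\}\le e^{-(k-1)/8}$. The variables $M_k$ and $B_k$ are independent, so
$$m^2\,\mathbb ER(t)^2\le\sum_k\mathbb E\big[M_k^2\,\mathbb I\{M_k>B_k\}\big]\le C\sum_k\big(k^{-2}+ke^{-k/8}\big)\le C.$$
Thus the minimizer has $\mathbb E\|\xi\|_K\le C/m$. With $L=\lfloor\varepsilon m\rfloor$, (14) gives $2\mathbb E(\widehat a-a)\ge\sqrt\varepsilon/5-C\varepsilon$ for large $m$. Choose $\varepsilon$ small and apply Lemma 1.

**Part (b).** Take $L=\lfloor m/(500\log m)\rfloor$ and $D=4L+1$. Let $\boldsymbol\phi(x)\in\mathbb R^D$ be the orthonormal trigonometric basis of degree at most $2L$, so that $|\boldsymbol\phi(x)|^2=D$. Put $\mathbf M=\mu_n(\boldsymbol\phi\boldsymbol\phi^\top)$.

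By the matrix Chernoff bound [19], the least eigenvalue of $\mathbf M$ is at least $1/2$ except with probability $De^{-n/(8D)}$. On that event, define
$$q(x)=\boldsymbol\phi(x)^\top\mathbf M^{-1}\widetilde\xi(\boldsymbol\phi).$$
Given the calibration instances, $q(x)$ is an average of $m$ independent centered variables bounded by $2D$, each with variance at most $4D$. Bernstein's inequality gives $\mathbb P\{|q(x)|>1/2\}\le2e^{-m/(35D)}$.

Since $\|q'\|_\infty\le4\pi L\|q\|_\infty$, the norm $\|q\|_\infty$ is at most twice the maximum of $|q|$ on $13L$ equally spaced points. Hence $\|q\|_\infty\le1$ with probability $1-O(1/m)$.

The weights $u_i=q(X_i)$ are then feasible and give $\widehat\xi(l)=0$ for $|l|\le2L$. For large $m$, the minimizer therefore satisfies
$$\|\xi\|_K^2\le4\sum_{|l|>2L}\lambda_l\le2^{-L}\min_{|l|<L}\lambda_l.$$
As $|\xi(g)|\le2$ always, we obtain $\mathbb E|\xi(g)|=O(1/m)$. Now (14) and Lemma 1 prove the claim.

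In both parts, the same learner works for finitely many bandwidths. If the bandwidth is selected from such a set, sum the error terms $|\xi(g)|$ and $e$ over the candidates.

**Part (c).** Fix the training sample, and identify measures with their embeddings in the RKHS of $K_0$. The closed convex sets
$$\{u\mu_n:|u|\le1\}\quad\text{and}\quad\{u\mu:|u|\le1\}$$
have support functions $\mu_n(|f|)$ and $\mu(|f|)$. Functions in the unit ball are uniformly Lipschitz, so the first set converges almost surely to the second in Hausdorff distance. The projections $z_n$ of $\widetilde\xi$ onto the first set therefore converge to its projection $z$ onto the second.

The function $f=\widetilde\xi-z$ is nonzero, because $\widetilde\xi$ has atoms and all $\lambda_l$ are positive. It is analytic, so it vanishes only on a null set. The point $z$ maximizes the inner product with $f$ over the second set, which gives $\langle z,f\rangle=\mu(|f|)$. Consequently,
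$$\frac1n\sum_i\big(|f(X_i)|-u_if(X_i)\big)\to0.$$
For $h=\operatorname{sign}f$, this implies $\widehat a\to1$, while $a=1/2$. Apply Lemma 1. ∎

## F Proof of Theorem 4

Let $w_i^\eta=\eta(X_i)$. These weights are the conditional mean of $\mathbf w^*$ given the observed samples, so convexity gives $\mathbb E\Phi(\mathbf w^\eta)\le\mathbb E\Phi(\mathbf w^*)=o(\tau)$. With probability tending to one, $\Phi(\mathbf w^\eta)\le\tau$. On that event, $|\mathbf w|\le|\mathbf w^\eta|$ and $\Phi(\mathbf w)\le2\tau$. For any $f\in\mathcal F$ and $A\in\mathbb R$, it follows that
$$\frac1n|\mathbf w-\mathbf w^\eta|^2\le\frac2n\langle\mathbf w^\eta,\mathbf w^\eta-\mathbf w\rangle\le\frac2n\sum_{i,y}\big|\eta_y(X_i)-Af(X_i,y)\big|+6|A|\tau.$$
By density, the first term on the right has arbitrarily small mean for a suitable fixed $Af$. The second term then tends to zero. Since the left side is always at most $2$, we obtain $n^{-1}\mathbb E|\mathbf w-\mathbf w^\eta|^2\to0$. This implies (4), and Lemma 2 completes the proof. ∎
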